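\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\tri}{tri}

\title[Harmonic scalars in $L^p$]{On modified Halpern and Tikhonov-Mann iterations with harmonic scalars in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheval, Kohlenbach and Leu\c{s}tean obtained residuals of order $O(1/n)$ for the modified Halpern and Tikhonov-Mann iterations in $W$-hyperbolic spaces by replacing the harmonic anchoring weights $1/(n+1)$ with $2/n$. By a theorem of Lieder, no such change is needed in Hilbert spaces. We show that it is needed in $\ell^p$ and $L^p[0,1]$ for every $p\ne2$. For the harmonic weights and any constant relaxation parameter in $(0,1]$, hence also for the ordinary Halpern iteration, the worst-case residual over nonexpansive self-mappings of convex subsets of these spaces is $(\ln n)^{1-o(1)}/n$. The exponent of the logarithm is therefore $0$ for $p=2$ and $1$ for all other $p$, the largest value possible in a $W$-hyperbolic space. The lower bound extends to every Banach space in which some $\ell^p$, $p\neq2$, is finitely representable. The mappings are constructed by convex integration.
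\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a convex subset of a real Banach space, $T:C\to C$ a nonexpansive mapping with a fixed point, and $u\in C$. For $\lambda\in(0,1]$ write $T_\lambda x=(1-\lambda)x+\lambda Tx$, and let $(\beta_n)$ be a sequence in $[0,1]$. We study the \textit{modified Halpern iteration} of Kim and Xu \cite{KimXu05},
\begin{equation}\label{MH}
y_{n+1}=(1-\beta_{n+1})u+\beta_{n+1}T_\lambda y_n,
\end{equation}
and the \textit{Tikhonov-Mann iteration} \cite{BCM19,CheLeu22},
\begin{equation}\label{TM}
x_{n+1}=T_\lambda\big((1-\beta_n)u+\beta_nx_n\big).
\end{equation}
For $\lambda=1$, \eqref{MH} is Halpern's iteration \cite{Hal67}. The classical parameters are the \textit{harmonic scalars} $\beta_n=1-\frac1{n+1}$, for which convergence in Hilbert spaces is due to Wittmann \cite{Wit92}. With these scalars, $y_0=u$ and an affine $T$, the point $y_n$ is the ergodic average of $u,T_\lambda u,\dots,T_\lambda^nu$, so that $\|y_n-Ty_n\|=O(1/n)$ in every normed space.

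For nonlinear $T$ and harmonic scalars, quadratic rates of asymptotic regularity were computed in \cite{Koh11,CheLeu22,CKL23}, and the recursion behind them gives $\|y_n-Ty_n\|=O(\ln n/n)$. Two ways of removing the logarithm are known. One can change the scalars. Using a lemma of Sabach and Shtern \cite{SabSht17}, Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL23} proved the bound $O(1/n)$ for both iterations, in all $W$-hyperbolic spaces, when $\beta_n=1-\frac2n$. Or one can keep the scalars and restrict the space: Lieder \cite{Lie21} proved an $O(1/n)$ bound with the optimal constant in Hilbert spaces.

Some restriction is necessary. Contreras and Cominetti \cite{ConCom23} showed that the recursive bounds for Halpern's iteration are tight in the class of all normed spaces; see \cite{BCL26} for the recent extension of this analysis to Lipschitz mappings. Their examples use the supremum norm and say nothing about uniformly convex or uniformly smooth spaces. One might therefore hope that Lieder's bound holds, with a larger constant, in $L^p$ for $1<p<\infty$, or at least that the loss is a power of $\ln n$ whose exponent tends to $0$ as $p\to2$.

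We show that neither is true. For $p\in(1,\infty)\setminus\{2\}$, $\lambda\in(0,1]$, $\delta\in(0,1)$ and all large $n$, we construct a nonexpansive self-mapping $T$ of a compact convex subset of $\ell^p$, with a fixed point within distance $1$ of $u$, for which the harmonic scalars give
\[
\min\big\{\|y_n-Ty_n\|,\ \|x_n-Tx_n\|\big\}\ \ge\ \frac{(\ln n)^{1-\delta}}{\lambda n}
\]
(Theorem~\ref{main}). A single mapping achieves this for infinitely many $n$ (Corollary~\ref{single}). To our knowledge, it was not known before whether $n\|y_n-Ty_n\|$ can be unbounded for these scalars in a uniformly convex and uniformly smooth space.

The result also shows that the geodesic form of Lieder's bound is unstable. The bound $O(1/n)$ holds in CAT(0) spaces (Proposition~\ref{upper}). These are the $W$-hyperbolic spaces satisfying
\begin{equation}\label{CN}
d^2\big(z,\tfrac12x+\tfrac12y\big)\le\tfrac12d^2(z,x)+\tfrac12d^2(z,y)-c\,d^2(x,y)
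\end{equation}
with $c=\frac14$. For $1<p<2$, the space $\ell^p$ satisfies \eqref{CN} with $c=\frac{p-1}4$ \cite{BCL94}. Hence no $c<\frac14$ suffices even to lower the exponent of the logarithm.

In the proof we first prescribe a curve $q$ in $L^p$ and then construct a mapping whose iterates follow it. The curve is parametrized by its mean value, so $\int q'=1$. How fast it may move is governed by $\int|q'|^{p-2}q'$. For $p=2$ this integral always equals $1$. For $p\ne2$ it can be increased again and again by superposing a fast oscillation, on the set where $q'$ is large and positive if $p>2$, and on the set where $q'$ is negative if $p<2$. Adding oscillations of increasing frequency is the method of convex integration \cite{Nas54,Gro86}. The nested two-point splittings that we use resemble the staircase laminates of \cite{CFM05}, and the gluing by a logarithmic cut-off is a standard device, used for instance in \cite{BarHan22}. No result from these four works is needed.

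\section{The iterations with harmonic scalars}

A $W$-hyperbolic space \cite{Koh05} is a metric space $(X,d)$ with an operation, written $(1-s)x+sy$ for $x,y\in X$ and $s\in[0,1]$, such that
\[
\begin{array}{ll}
\text{(W1)} & d(z,(1-s)x+sy)\le(1-s)d(z,x)+s\,d(z,y),\\[1mm]
\text{(W2)} & d((1-s)x+sy,(1-s')x+s'y)=|s-s'|\,d(x,y),\\[1mm]
\text{(W3)} & (1-s)x+sy=sy+(1-s)x,\\[1mm]
\text{(W4)} & d((1-s)x+sy,(1-s)x'+sy')\le(1-s)d(x,x')+s\,d(y,y').
\end{array}
\]
Normed spaces and CAT(0) spaces are examples, and \eqref{MH}, \eqref{TM} make sense in this setting.

From now on, $\beta_n=1-\frac1{n+1}$ and $y_0=u$. Let $z$ be a fixed point of $T$ and $K\ge d(u,z)$. The mapping $T_\lambda$ is nonexpansive and $d(x,T_\lambda x)=\lambda d(x,Tx)$. Since $\beta_0=0$, the link between the iterations found in \cite[Section~3]{CKL23} gives, for any $x_0\in C$,
\[
x_{n+1}=T_\lambda y_n,\qquad y_n=(1-\beta_n)u+\beta_nx_n .
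\]
By induction, $y_n$ and $x_{n+1}$ lie within distance $K$ of $z$.

\begin{lemma}\label{four}
For $n\ge1$, each of the numbers $\lambda d(x_n,Tx_n)$, $d(y_n,y_{n+1})$, $d(x_n,x_{n+1})$ differs from $\lambda d(y_n,Ty_n)$ by at most $\frac{4K}{n+1}$.
\end{lemma}
\begin{proof}
We have $\lambda d(y_n,Ty_n)=d(y_n,x_{n+1})$ and $d(x_j,y_j)=(1-\beta_j)d(u,x_j)\le\frac{2K}{j+1}$ for $j\ge1$. Apply the triangle inequality.
\end{proof}

\subsection{Upper bounds}

We record two upper bounds for comparison. The first comes from the usual recursion. The second is a metric version of Lieder's argument \cite{Lie21}, without the optimal constant.

\begin{proposition}\label{upper}
For all $n\in\N$,
\[
d(y_n,Ty_n)\le\frac{2K(2+\ln(n+1))}{\lambda(n+2)}.
\]
If $X$ is a CAT(0) space, then $d(y_n,Ty_n)\le\frac{4K}{\lambda(n+2)}$.
\end{proposition}
\begin{proof}
Put $d_n=d(y_n,y_{n+1})$, $a_n=d(u,T_\lambda y_n)\le2K$ and $b_n=d(y_n,T_\lambda y_n)$. Then $b_n\le d_n+\frac{2K}{n+2}$. By (W2) and (W4), $d_n\le\beta_{n+1}d_{n-1}+2K(\beta_{n+1}-\beta_n)$, that is,
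\[
(n+2)d_n\le(n+1)d_{n-1}+\frac{2K}{n+1}.
\]
As $d_0\le K$, the first bound follows by summation.

In a CAT(0) space,
\[
d^2(y,(1-s)x+sx')\le(1-s)d^2(y,x)+s\,d^2(y,x')-s(1-s)d^2(x,x').
\]
We prove by induction that $d^2(u,y_n)+(n+1)b_n^2\le a_n^2$. For $n=0$ equality holds. Assume the inequality for $n$ and let $s=\beta_{n+1}$. Then
\begin{align*}
d_n^2&\le(1-s)\big(d^2(u,y_n)+(n+1)b_n^2-sa_n^2\big)\le(1-s)^2a_n^2,\\
b_{n+1}^2&\le(1-s)a_{n+1}^2+sd_n^2-s(1-s)a_n^2\le(1-s)(a_{n+1}^2-s^2a_n^2).
\end{align*}
Since $sa_n=d(u,y_{n+1})$, the second line is the inequality for $n+1$. The first line gives $d_n\le\frac{2K}{n+2}$.
\end{proof}

\subsection{An example without smoothness}

If the unit sphere has a corner, the logarithm is easy to produce for $\lambda=1$. The example shows the mechanism used later: one coordinate serves as a clock and drives an oscillation of the other.

\begin{example}\label{corner}
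Let $\epsilon>0$ and give $\R^2$ the uniformly convex norm $\|(a,w)\|=\sqrt{a^2+w^2}+\epsilon|w|$. The function $f(w)=\frac\epsilon6w^2\cos\frac\pi w$, $f(0)=0$, is $\epsilon$-Lipschitz on $[0,1]$. Hence $T(a,w)=(f(w)-a,0)$ is nonexpansive on $\R\times[0,1]$, and it fixes the origin. For $u=(0,1)$ and $\lambda=1$, induction gives
\[
y_n=\frac1{n+1}\Big(\frac{(-1)^n\epsilon}6\sum_{j=1}^n\frac1j,\ 1\Big),
\qquad\text{so}\qquad
\|y_n-Ty_n\|\ge\frac{\epsilon\ln(n+1)}{3(n+1)}.
\]
\end{example}

The term $\epsilon|w|$ is what makes this mapping nonexpansive. In $L^p$ we replace it by a hierarchy of oscillations, each serving as the clock of the next.

\section{Dissipative operators on $L^p$}\label{sec-operators}

Fix $p\in(1,\infty)\setminus\{2\}$ and an integer $m>2p+7$. Let $L$ be a real parameter, always assumed large enough in terms of $p$ and $m$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $p$ and $m$. Put
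\[
R=L^{2/(m+2p+1)},\qquad\sigma_k=R^{-k-2p-2}.
\]
Then
\begin{equation}\label{parameters}
L^{-2}\le\sigma_k\quad\text{for }k\le m-1,\qquad\text{and}\qquad R^{2p+4}=o(L).
\end{equation}

Let $\Tor=\R/\mathbb Z$ and $X=L^p(\Tor^{m+1})$, with variables $\theta_0,\dots,\theta_m$. We identify real numbers with constant functions and write $\bar x=\int x$. For $s\in\R^{m+1}$, the translation $(U^sx)(\theta)=x(\theta+s)$ is an isometry of $X$. For $b\in X$ and $\psi\in X^*$, we denote by $b\otimes\psi$ the operator $x\mapsto\psi(x)b$.

\subsection{Local constants}

Let $J(a)=|a|^{p-2}a$, $J(0)=0$. For a bounded operator $M$ on $X$ define
\[
\mu(M)=\sup_{\|x\|=1}\int J(x)\,Mx .
\]
The functional $\mu$ is sublinear, is at most the operator norm, and is invariant under conjugation by $U^s$. If a mapping $F$ is Lipschitz near $x$, let $\lip F(x)$ and $\dis F(x)$ be the upper limits of
\begin{equation}\label{quotients}
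\frac{\|Fx'-Fx''\|}{\|x'-x''\|}\qquad\text{and}\qquad\frac{\int J(x'-x'')(Fx'-Fx'')}{\|x'-x''\|^p},
\end{equation}
respectively, as $x',x''\to x$ with $x'\ne x''$.

\begin{lemma}\label{calculus}
Let $F,G$ and $\chi$ be locally Lipschitz, with $\chi$ taking values in $[0,1]$.
\begin{enumerate}
\item If $F$ is $C^1$ near $x$, then $\lip F(x)=\|DF(x)\|$ and $\dis F(x)=\mu(DF(x))$.
\item\label{blend} At every point,
\[
\dis\big((1-\chi)F+\chi G\big)\le\max\{\dis F,\dis G\}+\|F-G\|\lip\chi,
\]
and the same holds with $\lip$ in place of $\dis$.
\item\label{global} An upper bound for $\lip F$, or for $\dis F$, on a convex set also bounds the corresponding quotient in \eqref{quotients} for all $x'\neq x''$ in that set.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) follows from the mean value inequality. For (2), write the increment of $(1-\chi)F+\chi G$ as
\[
(1-\chi(x'))(Fx'-Fx'')+\chi(x')(Gx'-Gx'')+(\chi(x')-\chi(x''))(Gx''-Fx'').
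\]
For (3), divide the segment $[x',x'']$ into sufficiently short pieces and add the increments.
\end{proof}

\subsection{Step functions and their operators}

Let $\sq$ be the function on $\Tor$ equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$, and let $\tri$ be its primitive with mean zero. Let $\varepsilon\in\{1,-1\}$ be the sign of $p-2$. Define $A_{-1}=\Tor^{m+1}$ and, for $0\le k\le m$ and $1\le i\le m$,
\begin{gather*}
A_k=\{\theta:\ \sq(\theta_0)=\dots=\sq(\theta_k)=\varepsilon\},\\
\xi_i=1_{A_{i-1}}\sq(\theta_i),\qquad\zeta_i=1_{A_{i-1}}\tri(\theta_i),\qquad v_k=1+\sum_{i=1}^kR^i\xi_i .
\end{gather*}
Thus $v_0=1$, and for $k\ge1$ the function $v_k$ is constant on each of the following sets:
\begin{equation}\label{values}
v_k=\begin{cases}
1&\text{on }A_{-1}\setminus A_0,\\
-\varepsilon R^i(1+O(1/R))&\text{on }A_{i-1}\setminus A_i,\quad1\le i\le k,\\
\varepsilon R^k(1+O(1/R))&\text{on }A_k.
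\end{cases}
\end{equation}
Up to translation and smoothing, $v_k$ will be the velocity of our curve after $k$ oscillations have been added. We need a strictly dissipative operator that sends $v_k$ to $-1$ and almost annihilates the next oscillation. Set $M_{-1}=-I$.

\begin{proposition}\label{operators}
For $0\le k\le m-1$ there are $\psi_k\in X^*$ and a bounded operator $M_k$ on $X$, both invariant under translations of $\theta_{k+1},\dots,\theta_m$, such that
\begin{enumerate}
\item\label{op-1} $\psi_k(v_k)=1$, $M_kv_k=-1$ and $M_k\xi_{k+1}=-\sigma_k\xi_{k+1}$;
\item\label{op-2} $\|\psi_k\|=O(R^{1-k})$, $\|M_k\|=O(1)$ and $\|M_k-M_{k-1}\|=O(R^{2-k})$;
\item\label{op-3} $\mu(M_k+b\otimes\psi_k)\le-\sigma_k/2$ for every $b\in X$ with $\|b\|\le\sigma_kR^{k+2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $v=v_k$ and let
\[
B=\begin{cases}
A_{-1}\setminus A_0&\text{if }k=0,\\
A_k&\text{if }k\ge1,\ p>2,\\
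A_{k-2}\setminus A_k&\text{if }k\ge1,\ p<2.
\end{cases}
\]
By \eqref{values}, $v>0$ on $B$ and $V:=\int_Bv^{p-1}\asymp R^{k(p-1)}$. Put
\[
\psi_k(x)=\frac1V\int_Bv^{p-2}x,\qquad\Sigma=V-\int_{\{v<0\}}|v|^{p-1}.
\]
Let $Ex$ be the average of $x$ and its translate by $\frac12$ in $\theta_{k+1}$. Let $\hat x=Ex$ on $A_k$ and $\hat x=x$ elsewhere. Define
\[
N_kx=\begin{cases}
-\hat x/v&\text{on }\{v>0\},\\
-(p-1)\hat x/|v|-p\,\psi_k(x)&\text{on }\{v<0\},
\end{cases}
\qquad M_k=N_k-\sigma_k(I-v\otimes\psi_k).
\]
The invariance is clear. As $\hat v=v$, $\hat\xi_{k+1}=0$ and $\psi_k(\xi_{k+1})=0$, we get \eqref{op-1}.

The values of $v$ on $B$ have order $R^k$ or $R^{k-1}$, which gives the bound on $\|\psi_k\|$. Since $|v|\ge1$, we have $\|M_k\|=O(1)$, and this also settles the last bound in \eqref{op-2} for $k=0$. For $k\ge1$, the terms of $N_k$ and $N_{k-1}$ containing $\hat x$ agree outside $A_{k-1}$, and on $A_{k-1}$ their coefficients are $O(R^{1-k})$. All other terms of $M_k$ and $M_{k-1}$ have norm $O(R^{2-k})$. This proves \eqref{op-2}.

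\medskip\noindent
{\bf Claim 1:} $\Sigma\ge cR^{k(p-1)-1}$ for a constant $c>0$.

\noindent
{\bf Proof of claim:} For $k=0$, $\Sigma=\frac12$. Let $k\ge1$ and let $a$ be the value of $v_{k-1}$ on $A_{k-1}$, so that $|a|\asymp R^{k-1}$. The function $v$ equals $a+R^k$ on one half of $A_{k-1}$ and $a-R^k$ on the other. By the mean value theorem, $\int_{A_{k-1}}J(v)$ has the sign of $a$, and its absolute value is $\asymp|a|R^{k(p-2)}\asymp R^{k(p-1)-1}$.

If $p>2$, then $a>0$ and $\{v<0\}=A_0\setminus A_k$, so
\[
\Sigma=\int_{A_0}J(v)=\int_{A_{k-1}}J(v)-O\big(R^{(k-1)(p-1)}\big).
\]
If $p<2$, then $\{v<0\}=A_k$, so
\[
\Sigma=\int_{A_{k-2}}J(v)=\int_{A_{k-2}\setminus A_{k-1}}v^{p-1}+O\big(R^{k(p-1)-1}\big),
\]
and the last integral is $\asymp R^{(k-1)(p-1)}$. Since $R^{(k-1)(p-1)}=R^{2-p}R^{k(p-1)-1}$, in both cases the $O$-term is of lower order, and the claim follows. This is the only place where $p\ne2$ is essential.\hfill$\blacksquare$

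\medskip\noindent
{\bf Claim 2:} $\int J(x)\,N_kx\le-\Sigma\,|\psi_k(x)|^p$ for all $x\in X$.

\noindent
{\bf Proof of claim:} Let $f=\widehat{J(x)}$. On $A_k$ the function $N_kx$ is unchanged by $E$, hence $\int J(x)N_kx=\int fN_kx$.

For $a,e\ge0$, the number $\frac12(J(a+e)+J(a-e))$ is nonnegative and equals $a^{p-1}$ at $e=0$. It is absolutely continuous in $e$, with derivative $\frac{p-1}2(|a+e|^{p-2}-|a-e|^{p-2})$. So it is nondecreasing in $e$ if $p>2$ and nonincreasing if $p<2$. It follows that $f\hat x\ge0$ everywhere, that $|f|\ge|\hat x|^{p-1}$ if $p>2$, and that $|f|\le|\hat x|^{p-1}$ if $p<2$. Outside $A_k$ we have $|f|=|\hat x|^{p-1}$.

The set $B$ meets $A_k$ only when $p>2$, so $f\hat x\ge|\hat x|^p$ on $B$. Jensen's inequality for the probability density $v^{p-1}/V$ on $B$ gives
\[
\int_{\{v>0\}}fN_kx\le-\int_Bv^{p-1}\Big|\frac{\hat x}v\Big|^p\le-V|\psi_k(\hat x)|^p=-V|\psi_k(x)|^p .
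\]
The set $\{v<0\}$ meets $A_k$ only when $p<2$, so $f\hat x\ge|f|^{p/(p-1)}$ on $\{v<0\}$. On this set, Young's inequality gives
\[
fN_kx\le-(p-1)\frac{|f|^{p/(p-1)}}{|v|}+p|f|\,|\psi_k(x)|\le|v|^{p-1}|\psi_k(x)|^p .
\]
Integrate and add the two estimates.\hfill$\blacksquare$

\medskip
Now let $\|x\|=1$, $a=|\psi_k(x)|$ and $\|b\|\le\sigma_kR^{k+2}$. As $\|v\|\le R^{k+2}$, Claim~2 yields
\[
\int J(x)\,(M_k+b\otimes\psi_k)x\le-\sigma_k+2\sigma_kR^{k+2}a-\Sigma a^p .
\]
If $a\le\frac14R^{-k-2}$, the right-hand side is at most $-\sigma_k/2$. Otherwise, by Claim~1,
\[
\Sigma a^{p-1}\ge4^{1-p}cR^{1-2p}\ge2R^{-2p}=2\sigma_kR^{k+2},
\]
and the right-hand side is at most $-\sigma_k$. This proves \eqref{op-3}.
\end{proof}

\section{A dissipative mapping along a fast curve}\label{sec-curve}

We keep the setting of Section~\ref{sec-operators}. In the end $L$ will be proportional to $\ln n$, so all frequencies and inverse length scales have to be bounded by $e^{O(L)}$. We call a quantity \textit{negligible} if its norm is $O(e^{-cL})$ for a constant $c>0$. A negligible quantity stays negligible when multiplied by a fixed power of $L$ or $R$. In particular, it is $o(\sigma_k)$.

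\subsection{The initial mapping}

For $w\in\R$ put $t=t(w)=e^{Lw}-1$, so that $t'=L(1+t)$, and let
\[
\phi(w)=\frac wt+\frac1{t'}-\max\{0,w-m-2\}^3,
\]
where $w/t$ is extended by continuity at $0$. The function $\phi$ is $C^2$, it is smooth for $w<m+2$, and $\phi'(w)\le-e^{-Lw}$. It has a unique zero $z$, and $m+2<z<m+3$. Differentiation gives
\begin{equation}\label{Gamma}
\Gamma(w):=-\phi'(w)\asymp\frac L{t}\qquad\text{for }\tfrac12\le w\le m+2 .
\end{equation}
Define $F_0:X\to X$ by
\[
F_0(x)=\phi(\bar x)+\phi'(\bar x)(x-\bar x).
\]
Then $DF_0(x)y=\phi'(\bar x)y+\phi''(\bar x)\,\bar y\,(x-\bar x)$. Hence we can choose $\Delta\in(0,1)$ with $1/\Delta\le e^{O(L)}$ such that $\lip F_0\le e^{O(L)}$ and $\dis F_0\le-e^{-O(L)}$ on the closed convex set
\[
C=\{x\in X:\ 0\le\bar x\le z,\ \|x-\bar x\|\le\Delta\}.
\]
We shall modify $F_0$ only on
\[
C'=\{x\in X:\ \tfrac12\le\bar x\le m+\tfrac32,\ \|x-\bar x\|\le\Delta/2\}.
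\]

\subsection{The curves}

Let $\omega=(0,\omega_1,\dots,\omega_m)$, where the frequencies $\omega_i\ge1$ will be chosen one after the other. Let $\rho(s)=e^{(m+1)L}\rho_0(e^Ls)$, where $\rho_0$ is a fixed smooth probability density supported in the unit ball of $\R^{m+1}$. For a function $x$, a functional $\psi$ and an operator $M$, write $x^s=U^sx$, $\psi^s=\psi\circ U^{-s}$ and $M^s=U^sMU^{-s}$. If $Z$ is any of these objects, define
\[
Z[w]=\int_{\R^{m+1}}\rho\big(s-t(w)\omega\big)\,Z^s\,ds,
\]
the integral being taken in the strong sense. Differentiating $\rho$, we see that $w\mapsto Z[w]$ is smooth in norm.

If $Z$ is invariant under translations of $\theta_{k+1},\dots,\theta_m$, then $Z[w]$ does not depend on $\omega_{k+1},\dots,\omega_m$. If moreover $\omega_1,\dots,\omega_k\le e^{O(L)}$, then its derivatives of any fixed order are bounded by $e^{O(L)}\|Z\|$ on $[0,m+2]$.

\begin{lemma}\label{smoothed}
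Let $0\le k\le m-1$. Uniformly in $w$ and $\omega$, the quantities
\[
\psi_k[w](v_k[w])-1,\qquad M_k[w]v_k[w]+1,\qquad M_k[w]\xi_{k+1}[w]+\sigma_k\xi_{k+1}[w]
\]
are negligible. Items \eqref{op-2} and \eqref{op-3} of Proposition~\ref{operators} hold for $\psi_k[w]$, $M_k[w]$ and $M_{k-1}[w]$.
\end{lemma}
\begin{proof}
If $x$ is $v_k$ or $\xi_{k+1}$, then $\|U^sx-x\|=O(R^m|s|^{1/p})$, which is negligible for $|s|\le2e^{-L}$. Now $M_k[w]x[w]$ is an average of vectors $U^sM_kU^{s'-s}x$ with $|s'-s|\le2e^{-L}$. So it differs negligibly from $(M_kx)[w]$. The functional is treated in the same way.

The norm bounds are preserved by averaging. Finally, $M_k[w]+b\otimes\psi_k[w]$ is an average of the operators $\big(M_k+(U^{-s}b)\otimes\psi_k\big)^s$, to which Proposition~\ref{operators}.\eqref{op-3} applies.
\end{proof}

Fix a smooth $\alpha:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le i\le m$ define
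\[
\eta_i(w)=\frac{R^i\alpha(w-i)}{L\,\omega_i\,t}\,\zeta_i[w],\qquad
\gamma_i(w)=\frac{R^i\alpha'(w-i)}{L\,\omega_i\,t\,t'}\,\zeta_i[w],
\]
both being $0$ for $w\le i$. For $0\le k\le m$ let
\[
q_k(w)=w+\sum_{i=1}^k\eta_i(w),\qquad g_k(w)=\phi(w)+\sum_{i=1}^k\gamma_i(w).
\]
The function $\zeta_i[w]$ has mean zero in $\theta_i$, so the mean value of $q_k(w)$ is $w$.

Suppose that $\omega_1,\dots,\omega_{i-1}\le e^{O(L)}$ have been fixed. Since $\partial\zeta_i/\partial\theta_i=\xi_i$, the derivative of $\zeta_i[w]$ is $t'\omega_i\xi_i[w]$ plus a term of norm at most $e^{O(L)}$. Therefore, on $[\frac12,m+2]$, the four functions
\begin{equation}\label{small}
\begin{gathered}
\eta_i,\qquad\eta_i'-R^i\alpha(w-i)\frac{1+t}t\,\xi_i[w],\\
\gamma_i,\qquad\gamma_i'-\frac{R^i\alpha'(w-i)}{Lt}\,\xi_i[w]
\end{gathered}
\end{equation}
have norm at most $e^{O(L)}/\omega_i$, where the factor $e^{O(L)}$ does not depend on $\omega_i$.

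\subsection{The extension}

The next result provides a dissipative mapping with the prescribed values $g_k$ along the curve $q_k$. Let $I_k=[k+1,m+1]$.

\begin{proposition}\label{extension}
There are frequencies $\omega_1,\dots,\omega_m\le e^{O(L)}$, locally Lipschitz mappings $F_1,\dots,F_m:X\to X$ and radii $r_0,\dots,r_m\in(0,\Delta/8]$ with $1/r_k\le e^{O(L)}$ such that, for $0\le k\le m$:
\begin{enumerate}
\item\label{ex-1} $F_k(q_k(w))=g_k(w)$ and $\|q_k(w)-w\|\le\frac{k\Delta}{4m}$ for $0\le w\le m+1$;
\item\label{ex-2} $F_k=F_0$ outside $C'$, and on $C$ we have $\lip F_k\le e^{O(L)}$ and $\dis F_k\le-e^{-O(L)}$;
\item\label{ex-3} $q_k'(w)-v_k[w]$ is negligible, uniformly for $w\in I_k$;
\item\label{ex-4} for $w\in I_k$, the mapping $F_k$ is $C^1$ on the open ball of radius $r_k$ around $q_k(w)$, and on this ball
\[
\mu(DF_k)\le-\tfrac14\Gamma(w)\sigma_k,\qquad\big\|DF_k-\Gamma(w)M_{k-1}[w]\big\|\le\Gamma(w)R^{1-k}.
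\]
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $k$. For $k=0$ we have $q_0(w)=w$, $F_0(w)=\phi(w)$ and $DF_0(w)=-\Gamma(w)I=\Gamma(w)M_{-1}[w]$. The second derivative of $F_0$ is bounded by $e^{O(L)}$ on $C'$, so a suitable $r_0$ exists.

Assume that the construction has been carried out up to some $k\le m-1$.

\medskip\noindent
{\bf Step 1: a local model.} Put $P(w)=\Gamma(w)M_k[w]$ and define, on $C'$,
\[
G_0(x)=g_k(\bar x)+P(\bar x)\big(x-q_k(\bar x)\big),\qquad
\tau(x)=\bar x+\psi_k[\bar x]\big(x-q_k(\bar x)\big).
\]
These mappings do not depend on $\omega_{k+1},\dots,\omega_m$, and their second derivatives are bounded by $e^{O(L)}$. At $x=q_k(w)$, for $y\in X$,
\begin{align*}
DG_0(x)y&=P(w)y+\bar y\,\big(g_k'(w)-P(w)q_k'(w)\big),\\
D\tau(x)y&=\psi_k[w](y)+\bar y\,\big(1-\psi_k[w](q_k'(w))\big).
\end{align*}
For $w\in I_k$ we have $g_k'(w)=-\Gamma(w)$. By \eqref{ex-3} and Lemma~\ref{smoothed}, it follows that
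\begin{equation}\label{model}
\frac{DG_0(x)}{\Gamma(w)}-M_k[w]\qquad\text{and}\qquad D\tau(x)-\psi_k[w]\qquad\text{are negligible}
\end{equation}
at $x=q_k(w)$. The bound on the second derivatives lets us choose $0<r\le\min\{r_k/2,e^{-L}\}$ with $1/r\le e^{O(L)}$ such that \eqref{model} holds for all $w\in I_k$ and all $x$ in the open ball $B_w$ of radius $2r$ around $q_k(w)$.

By \eqref{ex-1} and $r_k\le\Delta/8$, these balls lie in $C'$. On $B_w$ we have $|\tau(x)-w|=O(e^{-L/2})$, and hence $\Gamma(\tau(x))\asymp\Gamma(w)$.

\medskip\noindent
{\bf Step 2: the new oscillation.} Let
\[
H(w)=\gamma_{k+1}(w)-P(w)\eta_{k+1}(w),\qquad r_{k+1}=\tfrac12e^{-L}r .
\]
By \eqref{small} and Lemma~\ref{smoothed}, on $[\frac12,m+\frac32]$ we have
\[
\|H'\|\le O\Big(\frac{R^{k+1}}{Lt}\Big)+O\big(\Gamma\sigma_kR^{k+1}\big)+\frac{e^{O(L)}}{\omega_{k+1}} .
\]
Here $1/(Lt)\asymp\Gamma/L^2\le\Gamma\sigma_k$, by \eqref{Gamma} and \eqref{parameters}. Choose $\omega_{k+1}\le e^{O(L)}$ so large that, on this interval, the functions in \eqref{small} are negligible for $i=k+1$ and
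\begin{equation}\label{choice}
\begin{gathered}
\|H'\|=O\big(\Gamma\sigma_kR^{k+1}\big),\qquad\|H\|\le\Gamma R^{-k}r_{k+1},\\
\|\eta_{k+1}\|\le\min\Big\{r_{k+1},\frac\Delta{4m}\Big\}.
\end{gathered}
\end{equation}
On $I_{k+1}$ we have $\alpha(w-k-1)=1$, and $1/t$ is negligible. So \eqref{ex-3} and the second part of \eqref{ex-1} hold for $k+1$.

On the union of the balls $B_w$, $w\in I_k$, define
\[
G(x)=G_0(x)+H(\tau(x)).
\]
Let $x\in B_w$ and $b=H'(\tau(x))/\Gamma(w)$. Then $\|b\|\le\sigma_kR^{k+2}$ by \eqref{choice}. By \eqref{model}, $DG(x)/\Gamma(w)$ differs negligibly from $M_k[w]+b\otimes\psi_k[w]$. Moreover, $\|b\otimes\psi_k[w]\|=O(\sigma_kR^3)=o(R^{-k})$. Lemma~\ref{smoothed} now shows that, on $B_w$,
\begin{equation}\label{G}
\mu(DG)\le-\tfrac14\Gamma(w)\sigma_k,\qquad\big\|DG-\Gamma(w)M_k[w]\big\|\le\Gamma(w)R^{-k}.
\end{equation}

\medskip\noindent
{\bf Step 3: gluing.} Let $d(x)$ be the distance from $x$ to the compact set $q_k(I_k)$. Put
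\[
\chi(x)=\begin{cases}
1&\text{if }d(x)\le e^{-L}r,\\
\frac1L\ln\frac r{d(x)}&\text{if }e^{-L}r\le d(x)\le r,\\
0&\text{if }d(x)\ge r,
\end{cases}
\qquad F_{k+1}=(1-\chi)F_k+\chi G .
\]
Then $F_{k+1}=F_k$ wherever $d\ge r$, in particular outside $C'$.

Let $d(x)\le r$, and take $w\in I_k$ with $\|x-q_k(w)\|=d(x)$. By \eqref{ex-4}, \eqref{G} and Lemma~\ref{smoothed}, we have $\|DF_k-DG\|=O(\Gamma(w)R^{2-k})$ on $B_w$. Also, $G-F_k$ takes the value $H(w)$ at $q_k(w)$. If $d(x)\ge e^{-L}r$, then \eqref{choice} and the mean value inequality give
\[
\|F_k(x)-G(x)\|=O\big(\Gamma(w)R^{2-k}d(x)\big),\qquad\text{while}\qquad\lip\chi(x)\le\frac1{L\,d(x)} .
\]
If $d(x)<e^{-L}r$, then $\lip\chi(x)=0$. In both cases, by \eqref{parameters},
\[
\|F_k(x)-G(x)\|\lip\chi(x)=O\big(\Gamma(w)R^{2-k}/L\big)=o\big(\Gamma(w)\sigma_k\big).
\]
Lemma~\ref{calculus}.\eqref{blend} yields $\dis F_{k+1}(x)\le-\frac18\Gamma(w)\sigma_k$ and $\lip F_{k+1}(x)\le e^{O(L)}$. Thus \eqref{ex-2} holds for $k+1$.

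\medskip\noindent
{\bf Step 4: the values on the new curve.} Let $w\in I_k$. Since $\|\eta_{k+1}(w)\|\le r_{k+1}$, we have $F_{k+1}=G$ on the ball of radius $r_{k+1}$ around $q_{k+1}(w)$, and this ball lies in $B_w$. So \eqref{G} gives \eqref{ex-4} for $k+1$.

The function $\eta_{k+1}(w)$ has mean zero in $\theta_{k+1}$, and $\psi_k[w]$ is invariant under translations of that variable. Hence $\tau(q_{k+1}(w))=w$ and
\[
F_{k+1}(q_{k+1}(w))=g_k(w)+P(w)\eta_{k+1}(w)+H(w)=g_{k+1}(w).
\]
Finally, let $0\le w<k+1$. Then $q_{k+1}(w)=q_k(w)$, $g_{k+1}(w)=g_k(w)$ and $H(w)=0$. At $q_k(w)$ the mapping $F_k$ takes the value $g_k(w)$, and so does $G$ if it is defined there. This completes the proof of \eqref{ex-1} for $k+1$.
\end{proof}

\section{Lower bounds on rates of asymptotic regularity}

\subsection{From the curve to the modified Halpern iteration}

We continue with the notation of Sections~\ref{sec-operators} and~\ref{sec-curve}. Let $F=F_m$ and $t_*=t(m+1)$.

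\begin{proposition}\label{discrete}
There are constants $\kappa,c>0$ with the following property. Let $\lambda\in(0,1]$ and $n\in\N$ satisfy
\[
h:=\frac{t_*}{\lambda(n+1)}\le e^{-\kappa L}.
\]
Then $Tx=U^{h\omega}\big(x+hF(x)\big)$ is a strict contraction of $C$ into itself with fixed point $z$, and its modified Halpern iteration with $u=0$ satisfies
\[
\lambda\|y_n-Ty_n\|\ge\frac{c\,R^m}{L(n+1)} .
\]
\end{proposition}
\begin{proof}
We increase $\kappa$ finitely many times during the proof.

Let $x',x''\in C$ be distinct. We use the elementary inequality
\[
|a+b|^p\le|a|^p+pJ(a)b+O(|b|^p)+O(|a|^{p-2}b^2),
\]
where the last term is omitted if $p<2$. Together with Proposition~\ref{extension}.\eqref{ex-2} and Lemma~\ref{calculus}.\eqref{global}, it gives
\[
\frac{\|Tx'-Tx''\|^p}{\|x'-x''\|^p}\le1-he^{-O(L)}+h^{\min\{p,2\}}e^{O(L)} .
\]
The right-hand side is less than $1$ if $\kappa$ is large. As $F(z)=F_0(z)=0$, we have $Tz=z$, and $\|F\|\le e^{O(L)}$ on $C$.

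If $x\in C'$, then $x+hF(x)\in C$ because $h$ is small. If $x\in C\setminus C'$, then
\[
x+hF(x)=\bar x+h\phi(\bar x)+\big(1+h\phi'(\bar x)\big)(x-\bar x).
\]
This point is in $C$, since $0\le1+h\phi'\le1$ on $[0,z]$, $\phi(0)>0$ and $\phi(z)=0$. The set $C$ is invariant under every $U^s$, so $T(C)\subseteq C$.

We now regard $t\in[0,t_*]$ as the independent variable, with $w=\ln(1+t)/L$. Let $\Omega=\sum_i\omega_i\,\partial/\partial\theta_i$ and
\[
Y(t)=q_m(w)\in C,\qquad S(t)=\Omega Y(t)+g_m(w).
\]
We have $\frac d{dt}\zeta_i[w]=\Omega\zeta_i[w]$ and $\frac d{dt}(tw)=t\phi(w)$. Hence the definitions of $\eta_i$ and $\gamma_i$ give
\begin{equation}\label{ode}
\frac d{dt}\big(tY(t)\big)=tS(t).
\end{equation}
The functions $Y(t)$ and $F(Y(t))=g_m(w)$ are smooth in $(t,\theta)$, and their derivatives of order at most two are bounded by $e^{O(L)}$. By Taylor's formula,
\begin{equation}\label{taylor}
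\|TY(t)-Y(t)-hS(t)\|\le h^2e^{O(L)} .
\end{equation}

Let $t_j=\lambda h(j+1)$, so that $t_n=t_*$. For $u=0$, the recursion \eqref{MH} reads $t_{j+1}y_{j+1}=t_jT_\lambda y_j$. By \eqref{ode} and \eqref{taylor}, for $j<n$,
\[
\|t_{j+1}Y(t_{j+1})-t_jT_\lambda Y(t_j)\|\le\lambda h^2e^{O(L)} .
\]
As $T_\lambda$ is nonexpansive, the numbers $t_j\|y_j-Y(t_j)\|$ grow by at most $\lambda h^2e^{O(L)}$ in each step, and the first of them is at most $\lambda^2h^2$. Consequently,
\begin{equation}\label{tracking}
\|y_n-Y(t_*)\|\le he^{O(L)} .
\end{equation}

To estimate the residual, we test it against the smooth function $f=\xi_m[m+1]$. It satisfies $\|f\|_\infty\le1$ and $\|U^{-h\omega}f-f\|_\infty\le he^{O(L)}$. Writing $Y=Y(t_*)$, we have
\[
(Ty_n-y_n)-(TY-Y)=(U^{h\omega}-I)(y_n-Y)+hU^{h\omega}\big(F(y_n)-F(Y)\big).
\]
By \eqref{tracking}, the integral of the right-hand side against $f$ has absolute value at most $h^2e^{O(L)}$. With \eqref{taylor} we get
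\begin{equation}\label{test}
\|y_n-Ty_n\|\ge\int f\,(Ty_n-y_n)\ge h\int fS(t_*)-h^2e^{O(L)} .
\end{equation}

By \eqref{ode},
\[
t_*S(t_*)=Y+\frac{t_*}{L(1+t_*)}\,q_m'(m+1),
\]
and $\|Y\|=O(1)$. As in the proof of Lemma~\ref{smoothed}, $f$ and $v_m[m+1]$ differ negligibly from $U^{t_*\omega}\xi_m$ and $U^{t_*\omega}v_m$. So, by Proposition~\ref{extension}.\eqref{ex-3}, $\int f\,q_m'(m+1)$ differs negligibly from $\int\xi_mv_m=2^{-m}R^m$. Since $R^m/L\to\infty$, it follows that
\[
t_*\int fS(t_*)\ge2^{-m-1}\frac{R^m}L .
\]
Insert this in \eqref{test} and use $h/t_*=1/(\lambda(n+1))$. For large $\kappa$ we obtain the assertion with $c=2^{-m-2}$.
\end{proof}

\subsection{The lower bound for both iterations}

We write $\ell^p_N$ for $\R^N$ with the $p$-norm.

\begin{theorem}\label{main}
Let $1<p<\infty$, $p\ne2$, $\lambda\in(0,1]$ and $\delta\in(0,1)$. For every sufficiently large $n$ there are $N\in\N$, a compact convex set $C\subseteq\ell^p_N$, a strict contraction $T:C\to C$ and a point $u\in C$ within distance $1$ of the fixed point of $T$ such that the following holds. For the iterations \eqref{MH} and \eqref{TM} with $\beta_j=1-\frac1{j+1}$, $y_0=u$ and any $x_0\in C$, each of
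\[
\lambda\|y_n-Ty_n\|,\qquad\lambda\|x_n-Tx_n\|,\qquad\|y_{n+1}-y_n\|,\qquad\|x_{n+1}-x_n\|
\]
is at least $(\ln n)^{1-\delta}/n$.
\end{theorem}
\begin{proof}
Choose $m>2p+7$ such that $\frac{2m}{m+2p+1}-1\ge1-\frac\delta2$, and put $L=\ln n/(\kappa+m+2)$. Since $t_*\le e^{(m+1)L}$ and $1/\lambda\le e^L$ for large $n$, Proposition~\ref{discrete} applies. It gives a strict contraction $T$ of $C\subseteq L^p(\Tor^{m+1})$ with $\|u-z\|\le m+3$ and
\[
\lambda\|y_n-Ty_n\|\ge\frac{cL^{1-\delta/2}}{n+1} .
\]

Let $Q_j$ be the conditional expectation onto the dyadic cubes of generation $j$. It has norm one and preserves mean values and constants, so $Q_j(C)\subseteq C$. Its range is isometric to some $\ell^p_N$. The mapping $Q_jT$ is a strict contraction of the compact convex set $Q_j(C)=C\cap Q_j(X)$, which contains $u$, and it fixes $z$. As $Q_j\to I$ strongly, the $n$-th iterate for $Q_jT$ and its residual converge to those for $T$.

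Take $j$ so large that at least half of the lower bound remains, and rescale by $1/(m+3)$. For large $n$ the conclusion follows from Lemma~\ref{four}.
\end{proof}

Recall that $\Phi:\N\to\N$ is a rate of $T$-asymptotic regularity of $(a_n)$ if $d(a_n,Ta_n)\le\frac1{k+1}$ for all $k$ and all $n\ge\Phi(k)$. Rates of asymptotic regularity are defined in the same way from $d(a_n,a_{n+1})$.

\begin{corollary}
Let $p,\lambda,\delta$ be as in Theorem~\ref{main}, and fix one of the two iterations with harmonic scalars. Suppose that $\Phi$ is a rate of ($T$-)asymptotic regularity for all nonexpansive self-mappings of convex subsets of $\ell^p$ and all $u$ within distance $1$ of a fixed point. Then $\Phi(k)>k(\ln k)^{1-\delta}$ for all large $k$. In particular, $\Phi$ is not linear.
\end{corollary}
\begin{proof}
Let $n=\lceil k(\ln k)^{1-\delta}\rceil$. For large $k$ we have $(\ln n)^{1-\delta/2}/n>\frac1{k+1}$. Theorem~\ref{main}, applied with $\delta/2$, shows that $n<\Phi(k)$.
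\end{proof}

The bound $O(1/n)$ fails even if its constant may depend on the mapping.

\begin{corollary}\label{single}
Let $1<p<\infty$, $p\ne2$ and $\lambda\in(0,1]$. There are a compact convex set $C\subseteq\ell^p$, a nonexpansive $T:C\to C$ with a unique fixed point, and $u\in C$ such that, for every $\delta\in(0,1)$, the four lower bounds of Theorem~\ref{main} hold for infinitely many $n$.
\end{corollary}
\begin{proof}
For $j\ge2$ apply Theorem~\ref{main} with $\delta=1/j$ and an index $n_j$ so large that $(\ln n_j)^{1/j}\ge j^2$. Move the fixed point to $0$, intersect the domain with the unit ball, and rescale by $j^{-2}$. Let $C$ be the product of the resulting sets in their $\ell^p$-sum, $T$ the product mapping and $u$ the sequence of anchors. The iterations act coordinatewise. So at $n=n_j$ the four quantities are at least $(\ln n_j)^{1-2/j}/n_j$.
\end{proof}

\subsection{Other Banach spaces}

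For a Banach space $X$ and $\lambda\in(0,1]$, let $\mathcal R_n(X,\lambda)$ be the supremum of $\|y_n-Ty_n\|$, with harmonic scalars, over all nonexpansive self-mappings $T$ of convex subsets of $X$ and all $u$ within distance $1$ of a fixed point. By Lemma~\ref{four}, using $(x_n)$ instead changes this number by at most $\frac4{\lambda(n+1)}$.

The space $\ell^p$ is finitely representable in $X$ if every $\ell^p_N$ embeds linearly in $X$ with distortion arbitrarily close to $1$. Let $p_X$ be the supremum of the types of $X$ and $q_X$ the infimum of its cotypes. The Maurey--Pisier theorem \cite{MauPis76} states that $\ell^{p_X}$ and $\ell^{q_X}$ are finitely representable in $X$ whenever $X$ is infinite-dimensional.

\begin{corollary}\label{banach}
Suppose that $\ell^p$ is finitely representable in $X$ for some $p\in[1,\infty]\setminus\{2\}$. Then, for every fixed $\lambda\in(0,1]$,
\[
\mathcal R_n(X,\lambda)=\frac{(\ln n)^{1-o(1)}}n .
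\]
This applies to $\ell^p$ and $L^p[0,1]$ for $p\ne2$, and to every infinite-dimensional $X$ with $p_X<2$ or $q_X>2$.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{upper}. The space $\ell^{3/2}$ is finitely representable in both $\ell^1$ and $\ell^\infty$ (see \cite{AlbKal06}), so we may assume that $1<p<\infty$. A strict contraction remains nonexpansive under an embedding whose distortion is close enough to $1$. Hence the examples of Theorem~\ref{main} can be transferred to $X$, with the loss of a factor at most $2$.
\end{proof}

\section{Conclusions}

For harmonic scalars and a constant relaxation parameter, the modified Halpern and Tikhonov-Mann iterations have residual $O(1/n)$ if the mapping is affine or the space is CAT(0). We have shown that for nonlinear mappings in $\ell^p$, $p\ne2$, the general bound $O(\ln n/n)$ can be improved by at most a factor $(\ln n)^{o(1)}$. The linear rates of \cite{CKL23} therefore do not extend to the harmonic scalars, even in spaces that are both uniformly convex and uniformly smooth.

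Two questions remain open. We do not know whether the worst-case residual in $\ell^p$, $1<p<\infty$, $p\neq2$, has exactly the order $\ln n/n$, as it does in the nonsmooth plane of Example~\ref{corner}. Also, Corollary~\ref{banach} shows that a linear rate in an infinite-dimensional Banach space $X$ forces $p_X=q_X=2$, but we do not know whether it forces $X$ to be isomorphic to a Hilbert space.

\end{document}
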